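# The Price of Power Line Interference in Tracking Muscle Contraction Levels: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Objective: Regret bounds for tracking contraction levels score the estimates on the recorded EMG signal, so any interference is counted as muscle activity. We ask what it costs to track the muscle itself through a steady hum of $k$ unknown tones, and whether this cost is paid once or at every contraction. Methods: We bound how much of a recent window the tones can conceal, for arbitrary frequencies. An information argument then charges for the unknown frequencies only once. Results: For $C$ contractions, $T$ samples and interference amplitude at most $T^B$, the minimax regret is $\min\{T,\ C+k\min(\sqrt C,B)\}$ up to factors of $\log^2T$. Conclusion: A moderate hum is paid for once, while the price of an arbitrarily strong hum grows with the square root of the number of contractions. Significance: This price persists even if the contraction times, the possible power levels and the frequencies are all known.**

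## I. Introduction

The power of an electromyography (EMG) signal indicates how strongly a muscle is contracted. Gokcesu, Gokcesu, Ertan and Ergeneci [1] model the signal as Gaussian with piecewise constant variance. They track this variance with log-loss regret $O(C\log^2T)$ over $C$ contractions and $T$ samples. A principal motivation is power line interference (PLI), and their bound holds for every bounded sequence. However, their comparator is the level that best fits the recording, which is the power of the muscle plus that of the interference. We study the regret against the level of the muscle alone.

Earlier work suggests two ways to deal with $k$ interfering tones. The first is to remove them in each segment. Line spectra can be denoised with total squared error nearly linear in $k$, both for separated frequencies [3] and in general [4]. For tones on the Fourier grid, the optimal rate for one constant variance follows from [5]. But $k$ tones can fit any $k$ consecutive samples, so treating the segments separately costs at least of order $kC$.

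The second way is causal cancellation, as used in EMG sensors [2]. For arbitrary frequencies, a causal reproducing filter of length $t\ge k^2$ can require squared norm of order $k^2/t$ [4]. This suggests a cost of order $k^2$. Recent regret bounds for multiple change points [6] do not include an interfering signal.

We show that, for interference of unlimited strength, the true cost is $k\sqrt C$ up to logarithms. When $C=k$, this is $k^{3/2}$, whereas both approaches above suggest $k^2$. We also determine the dependence on the amplitude. To our knowledge, this problem has not been studied before.

The main analytic step concerns the leverage scores of a space of $k$ tones on $t$ samples. The bounds of Erdélyi [7] and of Erdélyi, Musco and Musco [8] are of order $k^2/t$ and $k/u$ at distance $u$ from the end. We prove a bound of order $k/\sqrt{tu}$, up to logarithms, with no separation assumption.

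Section II defines the problem. Section III treats one contraction with known frequencies. Section IV proves the upper and lower bounds for the full problem. Section V makes comparisons with oracles, and Section VI concludes.

## II. Preliminaries

### A. Signal and Interference Model

We observe
$$x_t=y_t+v_t,\qquad y_t\sim\mathcal N(0,\sigma_t^2),\qquad 1\le t\le T, \tag{1}$$
where the $y_t$ are independent and include the white noise floor of the sensor. As in [1], $\sigma_t^2\in[1/M,1]$, and $\sigma$ is constant on each of at most $S=2C+1$ segments. We fix $M\ge2$. We do not require $|x_t|\le1$.

Let $Z$ be a multiset of $k$ points on the unit circle. Let $E_t(Z)\subseteq\mathbb C^t$ be spanned by the sequences $(s^lz^s)_{s\le t}$, where $z\in Z$ and $l\ge 0$ is less than the multiplicity of $z$. The interference $v$ is any real sequence such that
$$v\in E_T(Z)\ \text{ for some such }Z,\qquad \max_t|v_t|\le T^B. \tag{2}$$
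A real sinusoid uses two points of $Z$. Repeated points describe drifting amplitudes and are limits of distinct points. Throughout, $T\ge4$, $1\le k\le T$, $S\le T$ and $3\le B\le\infty$.

### B. Log-loss and the Notion of Regret

A tracker knows $T,S,k,B,M$ and chooses $\hat\sigma_t^2\in[1/M,1]$ from $x_1,\dots,x_{t-1}$. We evaluate the log-loss on the unobserved clean sample, $l_t(s)=y_t^2/(2s^2)+\frac12\log(2\pi s^2)$. The minimax regret is
$$R_T^*=\inf_{\hat\sigma}\ \sup_{\sigma,v}\ \mathbb E\sum_{t=1}^T\big(l_t(\hat\sigma_t)-l_t(\sigma_t)\big). \tag{3}$$
Given the past, the $t$-th term has mean $\frac12(\varrho-1-\log\varrho)$, where $\varrho=\sigma_t^2/\hat\sigma_t^2$. This equals $(\hat\sigma_t-\sigma_t)^2$ up to factors depending only on $M$. We therefore work with the squared error.

### C. Notation and Standard Tools

We write $f\lesssim g$ if $f\le cg$ with $c$ depending only on $M$, and set $L=\log T$. Norms of vectors are Euclidean. The orthogonal projection onto $E_t(Z)$ is $P_t(Z)$, and $\Pi_w$ projects onto the last $w$ coordinates.

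We use two standard facts [14]. A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and each of its tails at distance $\xi$ from the mean is at most $e^{-\xi^2/2}$. The Donsker–Varadhan inequality states that $\mathbb E_\mu f\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$.

Identify $f\in\mathbb C^t$ with the polynomial $\sum_{u<t}f_{t-u}z^u$, and let $\mathcal P_t$ be the polynomials of degree less than $t$. Then $\Pi_w$ keeps the coefficients of $1,\dots,z^{w-1}$, and
$$E_t(Z)^\perp=n_Z\,\mathcal P_{t-k},\qquad n_Z(z)=\prod_{z_j\in Z}(z-z_j). \tag{4}$$

**Lemma 1.** *For two multisets of $k$ points on the unit circle, $\|P_t(Z)-P_t(Z')\|\le t\sum_j|z_j-z_j'|$.*

*Proof.* It suffices to move one point, say $z_1$. Let $p=(z-z_1)g\in E_t(Z)^\perp$. Each coefficient of $g$ is a partial sum of those of $p$ with unimodular weights, so $\|g\|\le t\|p\|$. Hence $p$ is within $t|z_1-z_1'|\,\|p\|$ of $(z-z_1')g\in E_t(Z')^\perp$. The same holds with $Z$ and $Z'$ exchanged. The norm of the difference of two orthogonal projections is the larger of these two one-sided gaps. □

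## III. Estimating a Single Contraction Level Under Interference

Suppose that $Z$ is known and that the current contraction occupies the last $w$ of $t$ samples. Projecting out the interference removes
$$\kappa=\operatorname{tr}\big(\Pi_wP_t(Z)\big)$$
degrees of freedom from this window. We bound $\kappa$ by constructing a notch filter. Filters are also used to bound leverage in [4], [7]. Here the width of each notch must adapt to the local density of the frequencies.

A *notch* for $Z$ is a rational function $a=n_Z/q$ such that $\deg q\le k$, $q$ has no zeros in the closed unit disk, and $|a|\le1$ on that disk. Its *all-pass part* is the degree-$k$ Blaschke product $b=q^*/q$, where $q^*(z)=z^k\overline{q(1/\bar z)}$. Its *defect* is
$$\delta_w(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-|a(re^{i\theta})|^2\big)\,d\theta,\qquad r=e^{-1/(2w)}.$$

**Lemma 2.** *If $w\le t/2$ and $Z$ has a notch with $|b'|\le t/2$ on the unit circle, then*
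$$\kappa/w\le2\delta_w(a)+4k/t .$$

*Proof.* We work in the Hardy space $H^2$, with subscripts denoting Taylor coefficients. The mean of $|b'|$ on the circle is $\sum_ll|b_l|^2=k$, so $k\le t/2$.

Let $Q$ project onto $q\mathcal P_{t-k}$ and let $A$ be multiplication by $a$. By (4), $AQ$ is a contraction with range in $E_t(Z)^\perp$. Thus $AQA^*$ is dominated by the projection onto that space. By causality, $\Pi_wA=\Pi_wA\Pi_w=:A_w$. Therefore
$$w-\kappa\ge\operatorname{tr}(A_wQA_w^*)\ge\|A_w\|_F^2-\operatorname{tr}\big(\Pi_w(I-Q)\big). \tag{5}$$
Since $(1-\xi)_+\ge2e^{-\xi}-1$ for $\xi\ge0$, and $\sum|a_s|^2\le1$,
$$\|A_w\|_F^2/w=\sum_s(1-s/w)_+|a_s|^2\ge1-2\delta_w(a). \tag{6}$$

It remains to bound the last trace in (5). Reversing and conjugating the coefficients in $\mathcal P_t$ sends $q\mathcal P_{t-k}$ to $q^*\mathcal P_{t-k}=bH^2\cap\mathcal P_t$. The orthogonal complement of this space in $\mathcal P_t$ consists of the truncations $f^{<t}$ of functions $f\in K=H^2\ominus bH^2$. Hence
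$$\operatorname{tr}\big(\Pi_w(I-Q)\big)=\sum_{s=t-w}^{t-1}\ \sup_{0\ne f\in K}\frac{|f_s|^2}{\|f^{<t}\|^2}. \tag{7}$$

For $f\in K$, the function $g=\bar bf$ on the circle has only negative frequencies. With $D=-i\,d/d\theta$ we have $Db=|b'|b$. This gives a Bernstein inequality of the kind studied in [15]:
$$\sum_ss|f_s|^2=\langle D(bg),bg\rangle=\langle|b'|g,g\rangle+\langle Dg,g\rangle\le\tfrac t2\|f\|^2 .$$
Thus $\|f^{<t}\|^2\ge\|f\|^2/2$. The functions $z^jb$ form an orthonormal basis of $bH^2$, so
$$\sup_{0\ne f\in K}\frac{|f_s|^2}{\|f\|^2}=1-\sum_{l\le s}|b_l|^2=\sum_{l>s}|b_l|^2\le\frac k{s+1}.$$
Each term of (7) is therefore at most $4k/t$. Combining this with (5) and (6) proves the lemma. □

For one cluster of frequencies we use a variant of the Butterworth filter [9].

**Lemma 3.** *Any $N$ points in an arc of length $\ell\le\pi$ centered at 1 have a notch such that, for all $|\theta|\le\pi$ and $w\ge1$,*
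$$|b'(e^{i\theta})|\lesssim\frac{N\ell\log(eN)}{\ell^2+\theta^2},\qquad \delta_w(a)\lesssim\ell+\sqrt{N\ell/w}. \tag{8}$$

*Proof.* The map $\zeta=i(1-z)/(1+z)$ sends the disk to the upper half-plane and $e^{i\theta}$ to $\tan(\theta/2)$. The given points go to $\omega_1,\dots,\omega_N\in[-\ell,\ell]$. Put $g(\zeta)=\prod_j(\zeta-\omega_j)$, and let $p_1,\dots,p_N$ be the zeros of $g^2+(4\ell)^{2N}$ in the upper half-plane. Define
$$a=\frac{g(\zeta)}{\prod_j(\zeta-\bar p_j)},\qquad b=\prod_j\frac{\zeta-p_j}{\zeta-\bar p_j},\qquad\text{so that}\quad a^2=\frac{g^2}{g^2+(4\ell)^{2N}}\,b. \tag{9}$$
As a function of $z$, $a$ is a notch, and $b$ is its all-pass part up to a unimodular constant.

*Location of the zeros.* From $|g(p_j)|=(4\ell)^N$ we get $3\ell\le|p_j|\le5\ell$. The function $\sum_j\log(\zeta-\omega_j)$ has a derivative with negative imaginary part on the upper half-plane, so it is injective there. The $p_j$ are thus simple zeros, and they can be ordered so that
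$$\alpha_l:=\frac1N\sum_j\arg(p_l-\omega_j)=\frac{\pi(l-1/2)}N,\qquad l=1,\dots,N.$$
If $\operatorname{Im}p_l\le2\ell$, then $|\operatorname{Re}p_l|>\ell$, so all these arguments lie on the same side of $\pi/2$. Since $|p_l-\omega_j|\ge2\ell$, it follows that
$$\operatorname{Im}p_l\ge(4\ell/\pi)\min(\alpha_l,\pi-\alpha_l).$$
This also holds when $\operatorname{Im}p_l>2\ell$. Hence $\sum_l1/\operatorname{Im}p_l\lesssim N\log(eN)/\ell$.

*The derivative.* For real $\zeta$,
$$|db/d\zeta|=\sum_l\frac{2\operatorname{Im}p_l}{|\zeta-p_l|^2}.$$
This is $\lesssim N\log(eN)/\ell$ everywhere, and $\lesssim N\ell/\zeta^2$ for $|\zeta|\ge10\ell$. Multiplying by $d\zeta/d\theta=(1+\zeta^2)/2$ gives the first bound in (8).

*The defect.* Let $\operatorname{Im}\zeta>0$ and $|\zeta|\ge10\ell$. Then $(4\ell)^{2N}/|g|^2\le20\ell^2/|\zeta|^2$, and
$$1-|b|\le\sum_l\frac{4\operatorname{Im}\zeta\,\operatorname{Im}p_l}{|\zeta-\bar p_l|^2}\le\frac{80N\ell\operatorname{Im}\zeta}{|\zeta|^2}.$$
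By (9),
$$1-|a|^2\le\frac{100\ell^2+80N\ell\operatorname{Im}\zeta}{|\zeta|^2}\lesssim\frac{\ell^2+N\ell(1-|z|^2)}{|1-z|^2}.$$
This bound holds trivially for $|\zeta|<10\ell$ as well. At $z=re^{i\theta}$ we have $1-r^2\le1/w$ and $|1-z|\gtrsim|\theta|$. The second bound in (8) follows from $\int_{\mathbb R}\min(1,\gamma^2/\theta^2)\,d\theta=4\gamma$. □

We now combine the clusters.

**Theorem 1.** *Let $\Lambda=\log(ek)$. For every multiset $Z$ of $k$ points on the unit circle and all $1\le w\le t$,*
$$\frac1w\operatorname{tr}\big(\Pi_wP_t(Z)\big)\lesssim\frac{k\Lambda}{\sqrt{tw}}+\frac{k\Lambda^2}t. \tag{10}$$

*Proof.* Let $\lambda=c_0t/\Lambda^2$ for a small absolute constant $c_0$. If $k\ge2\pi\lambda$, use $\kappa\le w$. If $w>t/2$, use $\kappa\le k$.

Otherwise we make a Calderón–Zygmund decomposition. Take the maximal half-open dyadic arcs $J$ that contain $N_J\ge\lambda|J|$ points of $Z$. They are disjoint and cover $Z$, and none is the whole circle. Maximality gives $N_J<2\lambda|J|$. Their lengths thus lie in $(1/(2\lambda),k/\lambda]$ and take $O(\Lambda)$ values.

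Let $a$ be the product of the notches $a_J$ given by Lemma 3 after rotation. If $d_J$ is the angular distance from $e^{i\theta}$ to the center of $J$, then
$$|b'(e^{i\theta})|=\sum_J|b_J'(e^{i\theta})|\lesssim\lambda\Lambda\sum_J\frac{|J|^2}{|J|^2+d_J^2}\lesssim\lambda\Lambda^2,$$
because disjoint arcs of one length contribute $O(1)$ to the last sum. For small $c_0$, Lemma 2 applies. Finally, $1-\prod|a_J|^2\le\sum(1-|a_J|^2)$ and $|J|\le N_J/\lambda$, so
$$\delta_w(a)\lesssim\sum_J\Big(|J|+\sqrt{N_J|J|/w}\Big)\le\frac k\lambda+\frac k{\sqrt{\lambda w}}.\qquad\square$$

The pointwise bound announced in Section I follows by averaging. Let $f\in E_t(Z)$, $s>t/2$ and $u=t+1-s$. Restrict $f$ to the windows of length $\lceil t/2\rceil$ that end at $s,\dots,t$. By shift invariance, $|f_s|^2/\|f\|^2$ is at most each of the last $u$ diagonal entries of $P_{\lceil t/2\rceil}(Z)$. Hence it is $\lesssim k\Lambda/\sqrt{tu}+k\Lambda^2/t$.

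The next lemma turns a trace bound into a level estimate.

**Lemma 4.** *Let $\sigma$ be constant on the last $w$ of $t$ samples. Let $P$ be an orthogonal projection on $\mathbb C^t$ with $\operatorname{tr}(\Pi_wP)\le w\varepsilon$, where $\varepsilon\le1$, and put $G=\Pi_w(I-P)$. For all $\xi\ge0$ and $d\in\mathbb C^t$,*
$$\Pr\Big(\|Gy\|>\sqrt{w(\sigma_t^2+\varepsilon)}+\xi\Big)\le e^{-\xi^2/2}, \tag{11}$$
$$\Pr\Big(\|G(y+d)\|<\sigma_t\sqrt w(1-\varepsilon)-1-\xi\ \Big|\ y_1,\dots,y_{t-w}\Big)\le e^{-\xi^2/2}. \tag{12}$$

*Proof.* Both norms are 1-Lipschitz in the standardized samples. The last $w$ columns of $G$ have total squared norm at most $w$. The other columns are columns of $-\Pi_wP$, and have total squared norm at most $w\varepsilon$. Thus $\mathbb E\|Gy\|^2\le w(\sigma_t^2+\varepsilon)$, which gives (11).

The matrix $G\Pi_w$ has rank at most $w$ and trace at least $w(1-\varepsilon)$. The conditional second moment of $\|G(y+d)\|$ is therefore at least $\sigma_t^2\|G\Pi_w\|_F^2\ge\sigma_t^2w(1-\varepsilon)^2$. Its conditional variance is at most 1, so its conditional mean is at least $\sigma_t\sqrt w(1-\varepsilon)-1$. This gives (12). □

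For $P=P_t(Z)$ we have $Gx=Gy$. So $\|Gx\|/\sqrt w$ estimates $\sigma_t$ with error $O(\varepsilon+w^{-1/2})$, however strong the interference is. By (12), a wrong choice of frequencies made before the window cannot make this estimate much too small. The next section relies on this one-sided property.

## IV. Estimating Multiple Contraction Levels Under Interference

### A. Upper Bound

A union bound over unknown frequencies would cost $k\log T$ in every window and lead back to $kC$. We avoid it with minimax duality and posterior sampling, following the approach to bandit problems in [10], [11]. Selection bias is controlled by mutual information, as in [12].

A *labeling with defect $\varepsilon(w,t)\le1$* assigns to each admissible $v$ a label in a finite set $\mathcal H$. It also assigns to each $h\in\mathcal H$ and $t\le T$ an orthogonal projection $P_{h,t}$ on $\mathbb C^t$. We require
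$$\operatorname{tr}(\Pi_wP_{h,t})\le w\,\varepsilon(w,t),\qquad\|(I-P_{h,t})(u-v)\|\le1+\|u-v\|/T \tag{13}$$
for all $w\le t$ and all $u,v$ with label $h$, restricted to their first $t$ samples.

Let $w_t$ be the largest power of two such that $\sigma$ is constant on the last $w_t$ samples of $[1,t]$. Summing over each segment gives
$$\sum_t1/w_t\lesssim SL. \tag{14}$$

**Lemma 5.** *For every labeling,*
$$R_T^*\lesssim L\log|\mathcal H|+SL^2+\max_\sigma\sum_{t=1}^T\varepsilon(w_t,t)^2 .$$

*Proof.* *Step 1: reduction to a prior.* The trackers form a convex, weak-* compact subset of $\prod_tL^\infty(\mathbb R^{t-1})$. For each $(\sigma,v)$, the expected total squared error is convex and weak-* lower semicontinuous. By the minimax theorem [13], it suffices to bound the Bayes risk under every finitely supported prior on $(\sigma,v)$.

Fix such a prior, and let $h$ be the label of $v$. Take $\hat\sigma_{t+1}=\mathbb E[\sigma_t\mid x_1,\dots,x_t]$. The first samples of the segments cost at most $S$ in total. It remains to bound the sum of the expected posterior variances of the $\sigma_t$.

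Fix $t$ and restrict all vectors to $[1,t]$. Draw $(\sigma',v')$ from the posterior given $x$, conditionally independently of $(\sigma,v)$. Define $h'$, $w_t'$ and $y'=x-v'$ accordingly. The two parameter pairs are exchangeable given $x$, so the expected posterior variance equals $\mathbb E(\sigma_t-\sigma_t')_+^2$.

*Step 2: comparison of the two explanations.* Among the interferences in the support of the prior that have label $h'$, let $u$ be one closest to $v$. With a fixed tie-breaking rule, $u$ depends only on $(v,h')$. Moreover,
$$\|u-v'\|\le2\|v-v'\|=2\|y-y'\|.$$
For a power of two $w\le t$, put $G=\Pi_w(I-P_{h',t})$ and $\varepsilon=\varepsilon(w,t)$, and define
$$X_w=\mathbb 1_{w\le w_t}\Big(\sigma_t\sqrt w(1-\varepsilon)-\|G(y+v-u)\|\Big)_+,$$
$$X_w'=\mathbb 1_{w\le w_t'}\Big(\|Gy'\|-\sqrt{w(\sigma_t'^2+\varepsilon)}\Big)_+.$$
We have $y'=(y+v-u)+(u-v')$. By (13), whenever $w\le\min(w_t,w_t')$,
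$$(\sigma_t-\sigma_t')_+\lesssim\varepsilon(w,t)+\frac{X_w+X_w'+1+\|y-y'\|/T}{\sqrt w}. \tag{15}$$

*Step 3: decoupling.* Let $\psi(\xi)=(\xi^2/8-L)_+$. Suppose that $X\ge0$ satisfies $\Pr(X>1+\xi)\le e^{-\xi^2/2}$ for all $\xi\ge0$. Then $\mathbb Ee^{X^2/8}\le3$, and hence $\mathbb Ee^{\psi(X)}\le1+3/T$.

The triple $(\sigma',v',x)$ has the same law as $(\sigma,v,x)$. So (11) gives $\mathbb E\psi(X_w')\le3/T$.

The variable $X_w$ is a function of $(\sigma,v,x,h')$. Consider the modified law in which $h'$ is drawn from the posterior given only $x_1,\dots,x_{t-w}$. Under this law, conditioning on $(\sigma,v)$, these early samples and $h'$ fixes $G$ and $v-u$. It leaves the law of the last $w$ samples of $y$ unchanged. Thus (12) applies, and $\mathbb Ee^{\psi(X_w)}\le1+3/T$ under the modified law.

Let $H_s$ be the conditional entropy of $h$ given $x_1,\dots,x_s$. The divergence of the true law from the modified law is
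$$I(h;x_{t-w+1},\dots,x_t\mid x_1,\dots,x_{t-w})=H_{t-w}-H_t.$$
By the Donsker–Varadhan inequality, under the true law,
$$\mathbb E\psi(X_w)\le H_{t-w}-H_t+3/T. \tag{16}$$

*Step 4: summation.* Square (15) at $w=\min(w_t,w_t')$ and use $\xi^2\le8L+8\psi(\xi)$. Bound the $\psi$ terms by their sum over all powers of two. Since $w_t'$ has the same law as $w_t$, and $\mathbb E\|y-y'\|^2\le4T$,
$$\mathbb E(\sigma_t-\sigma_t')_+^2\lesssim\mathbb E\Big[\varepsilon(w_t,t)^2+\frac L{w_t}\Big]+\sum_{w=2^j\le t}\frac{H_{t-w}-H_t}w+\frac1T .$$
For each of the $O(L)$ values of $w$, telescoping gives $\sum_{t\ge w}(H_{t-w}-H_t)\le w\log|\mathcal H|$. Summing over $t$ and using (14) completes the proof. □

**Theorem 2.** *We have*
$$R_T^*\lesssim\min\Big\{T,\ \big(S+k\min(\sqrt S,B)\big)\log^2T\Big\}. \tag{17}$$

*Proof.* The bound $T$ is trivial. We apply Lemma 5 to two labelings.

*Labeling by frequencies.* For each $v$, choose a multiset $Z(v)$ as in (2). Round its points to a grid on the circle with spacing at most $1/(2T^3)$. The rounded multiset $\tilde Z$ is the label, so $\log|\mathcal H|\lesssim kL$.

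Let $P_{h,t}=P_t(\tilde Z\uplus\tilde Z)$, with every multiplicity doubled. If $u$ and $v$ share a label, then $u-v\in E_t(Z(u)\uplus Z(v))$. By Lemma 1, the projection onto this space is within $2kt/(2T^3)\le1/T$ of $P_{h,t}$. By Theorem 1, (13) holds with
$$\varepsilon(w,t)\lesssim\min\Big\{1,\ \frac{kL}{\sqrt{tw}}+\frac{kL^2}t\Big\}.$$
Splitting at $t=kL\sqrt S$ and using (14), we get
$$\sum_t\min\Big(1,\frac{k^2L^2}{tw_t}\Big)\le kL\sqrt S+\frac{kL}{\sqrt S}\sum_t\frac1{w_t}\lesssim k\sqrt S\,L^2.$$
Also $\sum_t\min(1,k^2L^4/t^2)\lesssim kL^2$. Hence $R_T^*\lesssim(S+k\sqrt S)L^2$.

*Labeling by waveforms.* Let $B<\infty$, and round $Z(v)$ to accuracy $T^{-B-3}/4$. By Lemma 1, $v$ is within $1/4$ of its projection onto $E_T(\tilde Z)$. Round this projection to a $1/4$-net of the ball of radius $T^{B+1}$ in that space, whose real dimension is at most $2k$.

Use the resulting point as the label. Then $\log|\mathcal H|\lesssim kBL$, and sequences with the same label are within distance 1. So (13) holds with $P_{h,t}=0$ and $\varepsilon=0$, which gives $R_T^*\lesssim(S+kB)L^2$. □

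### B. Lower Bound

The hard interference is a periodic hum whose waveform drifts from one period to the next. The drift conceals the most recent period, and it does so repeatedly.

**Lemma 6.** *Let $n\le S$, $w$ and $D$ be positive integers with $nw\le T$ and $wD\le k$. Suppose that a real polynomial $p$ of degree less than $D$ satisfies*
$$p(0)=1,\qquad w\sum_{u=1}^{n-1}p(u)^2\le\tfrac12,\qquad\max_{|u|\le T}|p(u)|\le T^{B-3}.$$
*Then $R_T^*\gtrsim nw$.*

*Proof.* Divide $[1,nw]$ into $n$ blocks of length $w$. Give them independent variances, uniform on $\{1/2,1\}$, and continue the last variance to time $T$. For $s\le nw$, define
$$\phi_s(t)=\begin{cases}p\big((s-t)/w\big),&t\equiv s\pmod w,\\0,&\text{otherwise.}\end{cases}$$
Each $\phi_s$ satisfies the recurrence with characteristic polynomial $(z^w-1)^D$. Let $v=\sqrt T\sum_sg_s\phi_s$ with independent standard Gaussians $g_s$. By Markov's inequality, $\sum|g_s|\le8T$ with probability at least $7/8$. On this event $v$ satisfies (2), since $8T^{3/2}\le T^3$.

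Fix $t\le nw$ and condition on the levels of the earlier blocks. Let $J$ be the set of times before $t$ in the block of $t$. For $s\in J$, the restriction of $\phi_s$ to $[1,t-1]$ is $e_s+r_s$, where $e_s$ is a coordinate vector and $\sum_{s\in J}\|r_s\|^2\le1/2$.

If the current variance is $1/2$, write the past observations as $y^0+v$. If it is 1, they have the law of
$$y^0+\sum_{s\in J}\gamma_se_s+v=\Big(y^0-\sum_{s\in J}\gamma_sr_s\Big)+\Big(v+\sum_{s\in J}\gamma_s\phi_s\Big),$$
with independent $\gamma_s\sim\mathcal N(0,1/2)$. Given $\gamma$, this amounts to a shift of the Gaussian vector $(y^0,g)$. All variances in $y^0$ are at least $1/2$. By the inequalities of Pinsker and Jensen, the two laws of the past have total variation distance at most
$$\frac12\Big(\mathbb E\Big[2\Big\|\sum_{s\in J}\gamma_sr_s\Big\|^2+\frac{\|\gamma\|^2}T\Big]\Big)^{1/2}\le\frac12\Big(\frac12+\frac w{2T}\Big)^{1/2}\le\frac12.$$
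So every tracker has $|\hat\sigma_t^2-\sigma_t^2|\ge1/4$ with probability at least $1/4$. With probability at least $1/8$, this happens while $v$ is admissible. Summing over $t\le nw$ proves the lemma. □

**Theorem 3.** *We have*
$$R_T^*\gtrsim\min\Big\{T,\ S+k\min\Big(\frac{\sqrt S}{\log T},\frac B{\log^2T}\Big)\Big\}. \tag{18}$$
*Consequently, $R_T^*$ equals $\min\{T,\ S+k\min(\sqrt S,B)\}$ up to a factor $O(\log^2T)$ in each direction.*

*Proof.* Taking $v=0$ and independent levels on the first $S$ samples gives $R_T^*\gtrsim S$. Lemma 6 with $n=D=1$, $w=k$ and $p=1$ gives $R_T^*\gtrsim k$. These bounds prove (18) when $B<15L$.

Otherwise let
$$n=\big\lfloor\min\{S,(B/(15L))^2\}\big\rfloor,\qquad d=\lceil2\sqrt n\rceil,\qquad m=\lceil L\rceil,\qquad D=md\le6L\sqrt n.$$
It suffices to show $R_T^*\gtrsim\min(T,k\sqrt n/L)$. If $k<D$, this follows from $R_T^*\gtrsim S$. So assume $k\ge D$, and put $w=\min(\lfloor k/D\rfloor,\lfloor T/n\rfloor)$.

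Let $F$ be the Fejér polynomial of degree $d-1$, defined by
$$F(\sin^2\varphi)=\frac{\sin^2(d\varphi)}{d^2\sin^2\varphi},$$
and set $p(u)=F(u/n)^m$. Then $p(0)=1$, and $0\le p(u)\le(4u)^{-m}$ for $1\le u\le n$. Hence
$$w\sum_{u=1}^{n-1}p(u)^2\le2T\cdot16^{-m}\le\tfrac12.$$
The zeros of $F$ are $\sin^2(\pi j/d)\ge4/d^2$ for $1\le j<d$. Since $d^2\le9n$, for $|u|\le T$ we have
$$|p(u)|\le(1+9T/4)^D\le T^{2D}\le T^{B-3}.$$
Lemma 6 now gives $R_T^*\gtrsim nw\gtrsim\min(T,k\sqrt n/L)$. The last assertion follows from Theorem 2. □

## V. Comparisons

In [1], the tracker is compared with two oracles, and all three have regret of order $C$ up to logarithms. We revisit these comparisons under interference.

### A. Oracles with Timing, Power Levels or Frequencies

In Lemma 6, the block boundaries, the two possible levels and the frequencies are fixed in advance. So (18) also holds for an oracle that is given all three. Here the timing information is a partition on whose parts the level is constant. By Theorem 2, this knowledge improves the worst-case regret by logarithmic factors at most.

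### B. Interference of Moderate Amplitude

If the amplitude is polynomial in $T$, the regret is $C+k$ up to logarithms. The price of the hum then grows linearly with $B$, that is, with its strength in decibels. It saturates at $k\sqrt C$ when $B$ reaches about $\sqrt C$, and further strength does no additional harm.

### C. Interference with Growing Modes

The square root depends on the characteristic roots lying on the unit circle. Suppose that arbitrary recurrences of order at most $k$ are allowed, with $B=\infty$. The proof of Lemma 6 then applies with $p(u)=(2T)^{-u}$, $n=S$ and $w=\min(k,\lfloor T/S\rfloor)$, because each $\phi_s$ satisfies $\phi_s(t+w)=2T\phi_s(t)$. The regret is then at least of order $\min(T,kS)$, so the full price is paid at every contraction.

## VI. Conclusion

We determined, up to logarithmic factors, the regret of tracking contraction levels through a steady hum of unknown frequencies. The cost of $k$ tones over $C$ contractions is $k\min(\sqrt C,B)$. The square root arises because $k$ undamped tones can conceal only about $k\sqrt{w/t}$ of the last $w$ out of $t$ samples.

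Unlike the bound of [1], ours uses the Gaussian model for the muscle signal. Our tracker is obtained from the minimax theorem, and we do not give an efficient implementation. Finding one, and closing the logarithmic gaps, remain open.
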